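# Robust stabilization of discrete-time bilinear systems: The tolerable proportional error is EXPTIME-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified Koopman-based feedback design leads to a robust control problem: stabilize a discrete-time bilinear surrogate against every residual bounded by $c_x\|x\|+c_u\|u\|$. We show that every fast method for this problem is exponentially conservative in the worst case. For systems with $n$ states and 16 inputs, it is EXPTIME-hard to distinguish two cases. In the first, a rational state feedback achieves robust global exponential stability for $c_x=c_u=1/n$. In the second, no controller does so even for $c_u=0$ and $c_x=2^{-n^a}$, where $a$ is any fixed positive integer. This excludes polynomial-time approximation of the largest tolerable error without any unproven hypothesis. Conversely, given a bound on the transient peak and any positive slack in $c_x$, we give an exponential-time test for stabilizability by possibly discontinuous feedback. The problem with peak bound and slack is therefore EXPTIME-complete.

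**Keywords:** Data-driven control, Koopman operator, bilinear systems, robust control, computational complexity

## I. Introduction

Koopman operator methods replace an unknown nonlinear control system by a bilinear surrogate in lifted coordinates [1]. Closed-loop guarantees require a bound on the error of this surrogate. Bounds proportional to the state and the input are available for SafEDMD under a condition on the dictionary [2], and for kernel dictionaries [3]. What remains is to stabilize the surrogate against all errors within the bound.

The first designs for this step used linear matrix inequalities and treated the bilinear term as an uncertainty [2], [4]. Strässer, Berberich, and Allgöwer [5] retain the bilinear term and search for a rational controller by sum-of-squares (SOS) optimization, extending the nominal design in [6]. Their examples tolerate larger errors, which reduces the required data. The tolerance and the computation time both grow with the controller degree. Recent work extends this approach to set-membership descriptions [7] and output feedback [8]. Limitations have also been reported, including obstacles to quadratic control Lyapunov functions [9] and infeasibility at empirically estimated error levels [10]. These findings concern particular certificates. They leave open whether a better tractable design could come close to the largest error that feedback can tolerate.

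Known complexity results do not settle this question. NP-hardness is established for many control problems [11], including bilinear controllability [12], approximation of the real structured singular value [13], and static output feedback [14]. Stabilizability of switched linear systems is undecidable [15], but that problem has a finite input set and no residual. Provably exponential lower bounds are known for discrete models such as queueing networks [16].

In this paper, we answer the question negatively. With 16 inputs, it is EXPTIME-hard to distinguish a surrogate for which a rational controller tolerates errors of relative size $1/n$ from one for which no controller tolerates an exponentially small error. Unlike NP-hardness, this excludes polynomial-time methods unconditionally. Unless PSPACE equals EXPTIME, it also shows that nonconvex matrix inequalities of polynomial size are exponentially conservative. We complement the lower bound by an exponential-time test, which needs a peak bound and a slack in the error constant. To our knowledge, both results are new.

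The key observation is that a proportional residual can enforce equations between the state and the input. If a violation is written into a state coordinate with a large gain, the next residual may be large enough to undo the controller's progress. Fifteen inputs are constrained in this way and act as the referee of a game. The last input and the residual are its two players.

The other ingredients are classical: alternation [17], tiling games [18], linear-fractional representations of rational functions [19], and state-affine realizations of polynomial input-output maps [20]. The link between perturbed dynamics and space-bounded computation appears in [21]. Our upper bound uses the idea of robustly complete abstractions [22].

Section II states the problem. Section III proves the lower bound and Section IV the upper bound. Section V draws the consequences for Koopman-based control, and Section VI concludes.

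*Notation:* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\otimes$ is the Kronecker product. A polynomial is strictly SOS if it is a positive constant plus a sum of squares. EXPTIME and PSPACE are the classes of languages decidable in time $2^{\mathrm{poly}(N)}$ and space $\mathrm{poly}(N)$, respectively, where $N$ is the bit size of the input.

## II. Problem setting

We consider the uncertain bilinear system of [5, Sec. III],

$$
x_{k+1}=Ax_k+B_0u_k+\tilde B(u_k\otimes x_k)+r_k, \tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and matrices with rational entries. In the Koopman setting, $x$ is the lifted state. The residual is only known to satisfy

$$
\|r_k\|\le c_x\|x_k\|+c_u\|u_k\|. \tag{2}
$$

A *controller* is any rule that determines $u_k$ from $x_0,\dots,x_k$. It *tolerates* $(c_x,c_u)$ if there are $C>0$ and $\lambda\in(0,1)$ such that all closed-loop trajectories of (1), (2) satisfy $\|x_k\|\le C\lambda^k\|x_0\|$. It does so *with peak* $\Gamma$ if they also satisfy $\|x_k\|\le\Gamma\|x_0\|$.

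A *rational controller* is a static feedback of the form used in [5],

$$
\mu(x)=\frac{L_{\mathrm n}(x)\,x}{u_{\mathrm d}(x)}, \tag{3}
$$

where $u_{\mathrm d}$ is strictly SOS of some degree $2\alpha$ and $L_{\mathrm n}$ is a polynomial matrix of degree at most $2\alpha-1$. We place no restriction on how its stability is certified.

## III. Hardness of robust stabilization

The following theorem is the main result. Its positive case uses a rational controller and its negative case excludes all controllers, so it applies to every controller class in between.

**Theorem 1.** *Let $\mathcal L$ be a language in EXPTIME. Given a word $w$ and a number $\gamma$ with $1/\gamma\in\mathbb N$, one can compute in time polynomial in $|w|$ and $\log(1/\gamma)$ a system (1) with $m=16$ such that the following hold.*

1. *If $w\in\mathcal L$, then a rational controller tolerates $(1/n,1/n)$ with peak $n$.*
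2. *If $w\notin\mathcal L$, then there are a function $r(x,u)$ with $\|r(x,u)\|\le\gamma\|x\|$ and an initial state with $\|x_0\|\le\sqrt n$ such that, for $r_k=r(x_k,u_k)$, every input sequence gives $\|x_k\|\ge1$ for all $k$.*

*The dimension $n$ does not depend on $\gamma$. All matrix entries are quotients of integers bounded by a polynomial in $n/\gamma$.*

We first encode $\mathcal L$ in a game, then build the system, and finally prove the two assertions.

### A. A game on sliding windows

A *letter* is a pair $(z,b)\in\{0,1\}^2$. A *window* is a string $\sigma=(\sigma_1,\dots,\sigma_L)$ of letters $\sigma_j=(z_j,b_j)$. In each round, one player chooses $b$ and then the other chooses $z$. The new window $\sigma\cdot(z,b)$ is obtained by deleting the first letter and appending $(z,b)$.

Given a polynomial $\varphi$ in the $2L$ bits, a window is *legal* if $\varphi(\sigma)=0$. A *trap* is a nonempty set $Q$ of legal windows such that, for all $\sigma\in Q$ and all $b$, some $z$ gives $\sigma\cdot(z,b)\in Q$.

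**Lemma 2.** *From $w$, one can compute in polynomial time a polynomially bounded length $L$ and a polynomial $\varphi$ with the following properties. It has polynomially bounded integer coefficients and is nonnegative on windows. Each of its monomials contains at most one factor from each position. Moreover:*

1. *If $w\in\mathcal L$, there is a map $\beta$ from windows to $\{0,1\}$ such that no play with $b=\beta(\sigma)$ contains more than $4^L$ consecutive legal windows.*
2. *If $w\notin\mathcal L$, there is a trap.*

*Proof.* Every language in EXPTIME is decided by an alternating Turing machine in polynomial space [17]. Add a binary step counter and encode the configurations by bit strings $q$ of a fixed polynomial length. Treat malformed strings and strings with an expired counter as rejecting.

Every string is then accepting, rejecting, existential, or universal. Strings of the last two types have successors $q^0,q^1$, and the successor graph is acyclic. Backward induction labels each string true or false. The initial configuration $q_0$ is true exactly if $w\in\mathcal L$.

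For $d\in\{0,1\}$, let $\mathcal R(q,d,q')$ hold in exactly the following cases:

- $q$ is existential and $q'=q^d$;
- $q$ is universal and $q'\in\{q^0,q^1\}$;
- $q$ is rejecting and $q'=q_0$.

If $w\notin\mathcal L$, then for every false $q$ and every $d$ there is a false $q'$ with $\mathcal R(q,d,q')$. If $w\in\mathcal L$, let $\pi(q)\in\{0,1\}$ select a true successor at each true existential $q$, and be arbitrary elsewhere. The graph with edges $\mathcal R(q,\pi(q),q')$ is then acyclic. Indeed, a cycle would contain both a rejecting string and $q_0$, but only true strings are reachable from $q_0$.

Take a polynomial-size NAND circuit for $\mathcal R$. A *record* $(d_1,\dots,d_p)$ lists $d=d_1$, $q$, $q'$, and the gate values. It is *correct* if it satisfies the gate equations $g=1-g'g''$ and the output is $1$. A record is written in the $z$-bits as the block

$$
1,\,1,\,0,\,d_1,\,0,\,d_2,\,0,\dots,d_p,\,0
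$$

of length $\ell=2p+3$. Set $L=2\ell$ and

$$
\varphi=\Big(\sum_{j=1}^{\ell}z_jz_{j+1}-1\Big)^2+z_1z_2\,\psi .
$$

To define $\psi$, read a first record at positions $4,6,\dots,2p+2$ and a second record $\ell$ positions later. Then $\psi$ is the sum of the squared defects of three groups of equations:

- the first record is correct;
- $z_4=b_3$;
- the field $q'$ of the first record equals the field $q$ of the second.

After expansion and the substitutions $z_j^2=z_j$ and $b_3^2=b_3$, the polynomial $\varphi$ has the stated form.

Let $w\notin\mathcal L$. The $z$-player writes consecutive blocks. In each block, it copies the third $b$-bit into $d$ and uses false strings $q,q'$ that continue the preceding block. Two consecutive ones occur only at the start of a block, so all windows are legal. The windows occurring in these plays form a trap.

Let $w\in\mathcal L$, and suppose that the $z$-player can remain in a trap. The first term of $\varphi$ forces the pattern $1,1$ to occur exactly every $\ell$ steps. The second term forces each occurrence to start a correct record that continues the preceding one. At the third position of each block, the $b$-player can play $\pi(q')$, with $q'$ taken from the preceding record. This gives an infinite path in a finite acyclic graph. Hence there is no trap.

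Now remove the legal windows one at a time. A nonempty remaining set is not a trap, so it contains a window $\sigma$ with a bit $\beta(\sigma)$ for which both successors lie outside the set. Remove this window. Under $\beta$, every legal window is followed by an illegal window or one removed earlier. Define $\beta$ arbitrarily on illegal windows. There are $4^L$ windows, which proves the claim. ∎

### B. Construction of the bilinear system

Let $\mathcal M$ consist of the monomials of $\varphi$, the constant monomial $\mathbf 1$, and the $2L$ single variables. Write $\varphi=\sum_{M\in\mathcal M}\varphi_MM$. Each monomial has the form $M(\sigma)=\prod_{j=1}^LM_j(\sigma_j)$, where $M_j$ is one of the functions $1,z,b$ of a letter. Define

$$
n_0=L|\mathcal M|,\qquad F=1+\sum_M|\varphi_M|,\qquad n=1000\,LFn_0,\qquad \theta=\frac{\gamma}{n^2},\qquad H=\frac n\gamma .
$$

The state $x=(h,a,s,e,o)\in\mathbb R^n$ has five parts:

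- The $n_0$ registers $h^M_j$, with $M\in\mathcal M$ and $1\le j\le L$, accumulate the monomials.
- The scalar $a$ carries the controller's move.
- The vector $s\in\mathbb R^3$ carries a message written by the residual. We abbreviate $(z,b,t)=4s/\gamma$.
- The vector $e\in\mathbb R^{15}$ records violated equations.
- The vector $o$ pads the dimension to $n$.

Define the affine function $\xi(x)=(\xi_1,\xi_2,\xi_3,\xi_4)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R$ by

$$
\xi_1=2z-1,\quad \xi_2=2b-1,\quad \xi_3=\Big(\frac{2a}{H}-\xi_2,\ t\Big),\quad \xi_4=2-h^{\mathbf 1}_L+\sum_M\varphi_Mh^M_L .
$$

For an integer $K\ge1$ chosen below, set

$$
f_i=\|\xi_i\|^2-1,\qquad P=\sum_{i=1}^4f_i^2,\qquad \omega=\frac1{1+KP}.
$$

The equations $f_1=f_2=0$ say that $(z,b)$ is a letter. The equation $f_3=0$ ties $b$ to the sign of $a$, and $f_4=0$ tests the stored window. We call $x$ *active* if $P\le\theta^2$. At $x=0$, we have $P=9$ and $\omega=\omega_0:=1/(1+9K)$.

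Consider $U=(W,X,G,Y)\in\mathbb R\times\mathbb R^5\times\mathbb R^4\times\mathbb R^5$, where $X$ and $Y$ are partitioned like $\xi$. Let $E(x,U)\in\mathbb R^{15}$ collect the defects of the equations

$$
X_i=\xi_iW,\quad G_i=\xi_i^\top X_i-W,\quad Y_i=\xi_iG_i,\quad W+K\sum_{i=1}^4(\xi_i^\top Y_i-G_i)=1. \tag{4}
$$

Their unique solution $U^\star(x)$ is

$$
W=\omega,\qquad X_i=\omega\xi_i,\qquad G_i=\omega f_i,\qquad Y_i=\omega f_i\xi_i .
$$

Define the multipliers $\kappa(U)=(\kappa_1,\kappa_z,\kappa_b)$ by

$$
\kappa_1=\frac{W-\omega_0}{1-\omega_0},\qquad \kappa_z=\frac{X_1+W}2,\qquad \kappa_b=\frac{X_2+W}2,
$$

and write $\kappa^\star(x)=\kappa(U^\star(x))$. Note that $\kappa^\star(0)=0$.

For positive integers $S$ and $\Lambda$, the input $u\in\mathbb R^{16}$ determines $U$ and a scalar $v$ through $(U-U^\star(0),v)=Su$. With the convention $h^M_0=1$, the nominal successor $\hat x$ of $x$ is

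$$
\hat h^M_j=\kappa_{M_j}(U)\,h^M_{j-1},\qquad \hat a=v,\qquad \hat s=0,\qquad \hat e=\Lambda E(x,U),\qquad \hat o=0. \tag{5}
$$

This map is affine in $x$ and in $u$ separately, and it vanishes at $(x,u)=(0,0)$. It therefore defines the matrices $A,B_0,\tilde B$ of a system (1).

**Lemma 3.** *The integers $K,\Lambda,S$ can be chosen polynomially bounded in $n/\gamma$ such that the following hold for all $x$ and $U$.*

*(a) If $x$ is active, there is a unique letter $(\bar z,\bar b)$ with $|z-\bar z|\le\theta$ and $|b-\bar b|\le\theta$. It satisfies*

$$
\|\kappa^\star(x)-\omega\,(1,\bar z,\bar b)\|_\infty\le\theta,\qquad (2\bar b-1)a\ge-1/n .
$$

*If $P=0$, then $\kappa^\star(x)=(1,z,b)$.*

*(b) If $x$ is inactive, then $\|\kappa^\star(x)\|_\infty\le\theta\min\{1,\|x\|\}$.*

*(c) If $\Lambda\|E(x,U)\|\le H$, then $\|\kappa(U)-\kappa^\star(x)\|_\infty\le\theta$.*

*(d) $\|U^\star(x)-U^\star(0)\|\le(S-3)\|x\|$.*

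*Proof.* All implied constants in this proof are absolute. Put $\langle\xi\rangle=1+\|\xi\|$. Since $P\ge(\|\xi\|^2-4)^2/4$, we have $\langle\xi\rangle^4=O(1+P)$. Consequently,

$$
\omega\langle\xi\rangle^4=O(1)\ \text{ for all }x,\qquad \omega\langle\xi\rangle^4=O\big(1/(K\theta^2)\big)\ \text{ for inactive }x. \tag{6}
$$

The map $x\mapsto\xi$ has a Lipschitz constant $D$ with $1\le D=O(n/\gamma)$. Thus each fixed polynomial $g$ of degree at most four satisfies

$$
|g(\xi(x))-g(\xi(0))|=O\big(\langle\xi\rangle^4\min\{1,D\|x\|\}\big).
$$

Apply this to $P$ and to the entries of $U^\star/\omega$. Together with $|\omega-\omega_0|=K\omega_0\omega|P-9|\le\omega|P-9|$, this gives

$$
\|U^\star(x)-U^\star(0)\|=O\big(\omega\langle\xi\rangle^4\min\{1,D\|x\|\}\big). \tag{7}
$$

The multipliers are linear in $U-U^\star(0)$ with absolutely bounded coefficients. Hence (6) and (7) prove (b) and (d) if $K$ and $S$ are sufficiently large constant multiples of $D/\theta^3$ and $D$, respectively.

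For (a), the bounds $|f_1|,|f_2|\le\theta$ place $\xi_1$ and $\xi_2$ within $\theta$ of $\pm1$. This defines the letter. The claims on the multipliers follow from $\kappa_z^\star=\omega z$, $\kappa^\star_b=\omega b$, and $|\kappa_1^\star-\omega|\le2\omega_0(1-\omega)\le\theta$. Further, $f_3\le\theta$ implies $|2a/H-\xi_2|\le1+\theta$. Therefore $(2\bar b-1)a\ge-\theta H=-1/n$.

For (c), let $\varepsilon=\|E(x,U)\|$. Substitution in (4) gives, in turn,

$$
X_i=\xi_iW+O(\varepsilon),\quad G_i=f_iW+O(\langle\xi\rangle\varepsilon),\quad Y_i=f_i\xi_iW+O(\langle\xi\rangle^2\varepsilon),
$$

and then $(1+KP)W=1+O(K\langle\xi\rangle^3\varepsilon)$. Thus $W-\omega=O(K\omega\langle\xi\rangle^3\varepsilon)$. By (6), both $W-\omega$ and $X-\omega\xi$ are $O(K\varepsilon)$. It suffices to take $\Lambda$ as a large constant multiple of $KH/\theta$. ∎

These choices establish the claims in Theorem 1 on the dimension, the entries, and the construction time.

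### C. The residual wins if the word is rejected

*Proof of Theorem 1, assertion 2.* Let $Q$ be a trap. For a window $\sigma$, define the register values

$$
h^M_j(\sigma)=\prod_{i=1}^jM_i(\sigma_{L-j+i})\in\{0,1\}.
$$

For a letter $(z,b)$ and $\kappa=(1,z,b)$, the update (5) maps $h(\sigma)$ to $h(\sigma\cdot(z,b))$.

Let $\mathcal A$ be the set of states with $P=0$ and $h=h(\sigma)$ for some $\sigma\in Q$ satisfying $\sigma\cdot(z,b)\in Q$. Let

$$
\mathcal B=\{x:\ \|x\|\ge H,\ z=1/2\}.
$$

States in $\mathcal B$ are inactive. All states in $\mathcal A\cup\mathcal B$ have norm at least one, since $h^{\mathbf 1}_L=1$ on $\mathcal A$.

For any $\sigma\in Q$, any $|a|\le H$, and any $e,o$, there is a message $s$ with

$$
\|s\|\le\gamma/2,\qquad (h(\sigma),a,s,e,o)\in\mathcal A. \tag{8}
$$

To find it, take $b=1$ if $a\ge0$ and $b=0$ otherwise. Then $|2a/H-\xi_2|\le1$, so some $t\in[0,1]$ gives $f_3=0$. Choose $z$ by the trap property. Legality of $\sigma$ gives $f_4=0$. In particular, $\mathcal A$ contains a state $x_0$ with $\|x_0\|\le\sqrt n$.

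It remains to keep the state in $\mathcal A\cup\mathcal B$. Let $x$ belong to this set, let $u$ be arbitrary, and let $\hat x$ be the nominal successor.

If $\|\hat x\|\ge H$, add $\gamma/8$ to the coordinate $\hat s_1=0$. This residual is admissible, and the successor lies in $\mathcal B$.

If $\|\hat x\|<H$, then $|\hat a|\le H$ and Lemma 3(c) applies. There are two cases.

- If $x\in\mathcal A$, put $\sigma'=\sigma\cdot(z,b)\in Q$. Lemma 3(a) gives $\|\hat h-h(\sigma')\|\le\theta\sqrt{n_0}\le\gamma\|x\|/2$.
- If $x\in\mathcal B$, take any $\sigma'\in Q$. Lemma 3(b) gives $\|\kappa(U)\|_\infty\le2\theta$. Since $\gamma\|x\|\ge n$,

$$
\|\hat h-h(\sigma')\|\le2\theta(\sqrt{n_0}+\|x\|)+\sqrt{n_0}\le\gamma\|x\|/2 .
$$

In both cases, let the residual change $\hat h$ to $h(\sigma')$ and write the message from (8). Its norm is at most $\gamma\|x\|$, and the successor lies in $\mathcal A$. Setting $r=0$ outside $\mathcal A\cup\mathcal B$ completes the definition of $r(x,u)$. ∎

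### D. A rational controller wins if the word is accepted

*Proof of Theorem 1, assertion 1.* We define the controller and then follow a trajectory through three phases.

*Step 1: The controller.* Let $y=(y_0,y')\in\mathbb R\times\mathbb R^{2L}$ be the following linear function of $x$. Its first entry is $y_0=h^{\mathbf 1}_L$. The vector $y'$ lists the pairs $(h_L^{z_j},h_L^{b_j})$ for $j=2,\dots,L$, followed by $(z,b)$. Thus $y'$ is a reading of the next window.

With $\beta$ from Lemma 2, choose a continuous, compactly supported function $v_0(y)\in[-1,1]$ that vanishes for $|y_0|\le1/2$ and satisfies, for every window $\sigma$,

$$
v_0(y)=2\beta(\sigma)-1\quad\text{if }\|y-(1,\sigma)\|_\infty\le1/4 .
$$

The function $v_0(1+y_0^2)/y_0^2$, extended by zero, is also continuous and compactly supported. Apply the Stone–Weierstrass theorem on the one-point compactification of $\mathbb R^{2L+1}$. It gives a polynomial in $1/(1+\|y\|^2)$ and the $y_i/(1+\|y\|^2)$ that approximates this function uniformly within $\theta$. Multiplication by $y_0^2/(1+y_0^2)$ yields a rational function $v(x)$ with

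$$
|v-v_0|\le\theta\min\{1,\|x\|\},\qquad |v|\le\min\{2,3\|x\|\}.
$$

Set

$$
\mu(x)=S^{-1}\big(U^\star(x)-U^\star(0),\ v(x)\big).
$$

For some integer $\nu$, its entries have the common denominator $(1+KP)(1+y_0^2)(1+\|y\|^2)^\nu$, which is strictly SOS. The numerators vanish at the origin, and their degrees do not exceed that of the denominator. Hence $\mu$ has the form (3).

Lemma 3(d) gives $\|\mu(x)\|\le\|x\|$. For $c_x=c_u=1/n$, every closed-loop trajectory therefore satisfies

$$
\|r_k\|\le2\|x_k\|/n,\qquad \hat e=0,\qquad \kappa=\kappa^\star(x_k).
$$

By Lemma 3(a) and (b), any product of at most $L$ multipliers has modulus at most $(1+\theta)^L\le2$.

*Step 2: The trajectory enters a fixed ball.* Let $\rho_0=\max\{1,\|x_0\|\}$. For $k\ge1$, let $\tau_k$ be the largest norm among the preceding $\min\{k,L\}$ states. Unrolling (5) bounds each register at time $k\ge L$ by $2+4L\tau_k/n$. The other coordinates together have norm at most $2+2\tau_k/n$. Thus

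$$
\|x_k\|\le4n_0+\tau_k/2\qquad(k\ge L).
$$

For $1\le k<L$, the same argument gives $\|x_k\|\le4n_0\rho_0+\tau_k/2$. Induction now yields, for all $k$,

$$
\|x_k\|\le8n_0\rho_0,\qquad \|x_k\|\le8n_0\big(1+\rho_0\,2^{-\lfloor k/L\rfloor}\big). \tag{9}
$$

Hence $\|x_k\|\le12n_0$ and $\|r_k\|\le24n_0/n$ for all $k\ge k_0:=L\lceil\log_2(2\rho_0)\rceil$.

*Step 3: The trajectory becomes inactive.* Suppose that $k\ge k_0+L$ and that $x_{k-L},\dots,x_k$ are active. Let $\sigma^k$ be the window of the letters $(\bar z,\bar b)$ at times $k-L,\dots,k-1$. Let $\Omega\in(0,1]$ be the product of the values of $\omega$ at these times. Unrolling (5) and using Lemma 3(a), we obtain at time $k$

$$
|h^M_L-\Omega M(\sigma^k)|\le2L\Big(\theta+\frac{24n_0}n\Big)\le\frac1{20F}\qquad(M\in\mathcal M). \tag{10}
$$

It follows that $\xi_4-1$ is within $1/20$ of the nonnegative number $1-\Omega+\Omega\varphi(\sigma^k)$. In particular, $\xi_4>0$. Since $x_k$ is active, we get $|\xi_4-1|\le\theta$, and therefore

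$$
1-\Omega+\Omega\varphi(\sigma^k)\le1/10 .
$$

As $\varphi(\sigma^k)$ is a nonnegative integer, $\sigma^k$ is legal and $\Omega\ge9/10$.

Together with (10) and Lemma 3(a), this shows $\|y(x_k)-(1,\sigma^{k+1})\|_\infty\le1/4$. The controller thus reads the next window correctly, and

$$
(2\beta(\sigma^{k+1})-1)\,a_{k+1}\ge1-\theta-24n_0/n\ge1/2 .
$$

If $x_{k+1}$ is also active, Lemma 3(a) forces its letter to have $\bar b=\beta(\sigma^{k+1})$.

As long as the states remain active from time $k_0$ on, the windows from $\sigma^{k_0+L+1}$ onward are therefore legal and follow $\beta$. By Lemma 2, an inactive state occurs between times $k_0$ and $k_0+L+4^L+1$.

*Step 4: An inactive trajectory converges.* Define

$$
\mathcal D=\{x:\ \|h\|\le1/(2F),\ \|x\|\le12n_0\}.
$$

If $x$ is inactive and $\|x\|\le12n_0$, then Lemma 3(b) gives

$$
\|\hat h\|\le\theta(\sqrt{n_0}+1)\|x\|\le\|x\|/n .
$$

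Including the residual, the next register vector has norm at most $3\|x\|/n\le1/(2F)$.

Every $x\in\mathcal D$ has $\xi_4\ge3/2$, so it is inactive. It also has $v_0=0$. Its successor therefore has norm at most $(3/n+\theta)\|x\|\le\|x\|/2$. Thus $\mathcal D$ is invariant, and the norm is at least halved at each step in $\mathcal D$. By Step 3, every trajectory lies in $\mathcal D$ at time $k_1=k_0+L+4^L+2$.

If $x_0\in\mathcal D$, the assertion follows. Otherwise $\rho_0\le2F\|x_0\|$, and (9) gives the peak bound

$$
\|x_k\|\le16n_0F\|x_0\|\le n\|x_0\| .
$$

Put $\lambda=2^{-1/L}$. Using (9) before time $k_1$ and the contraction afterward, we obtain

$$
\|x_k\|\le12n_0\lambda^{k-k_1}+16n_0\rho_0\lambda^k .
$$

Finally, $\lambda^{-k_1}\le C'\rho_0$ with $C'$ independent of the trajectory. This proves robust global exponential stability. ∎

The constructed matrix $A$ maps $(h,a,s)$ into $e$ and annihilates $(e,o)$, so $A^2=0$. Nominal stabilization is therefore trivial, and all of the difficulty comes from the proportional error. The hardness also does not rely on exponentially large numbers: for $\gamma=n^{-a}$, the entries are polynomially bounded and the gap is $n^{a-1}$.

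The residual in assertion 2 need not be continuous, but each static feedback can also be defeated by a smooth one. Follow the trajectory of assertion 2 under that feedback. The first time a state comes within $\gamma$ of an earlier state, redirect it to the earlier state, which closes a periodic orbit. Whether or not this happens, the distinct visited states are $\gamma$-separated, and $\|r_k\|\le2\gamma\|x_k\|$. Bump functions of radius $\gamma/3$ interpolate these values by a smooth function with $\|r(x)\|\le3\gamma\|x\|$.

## IV. An exponential-time test

We now show that exponential time suffices when a peak bound and a slack are given. The data are the matrices in (1) and rational numbers $0\le c_x'<c_x$, $c_u\ge0$, and $\Gamma\ge1$, of total bit size $N$.

Since the state space is unbounded, we treat each scale $R>0$ separately. In the variables $y=x/R$ and $v=u/R$, the bound (2) keeps its form, and the nominal dynamics are

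$$
f_R(y,v)=Ay+B_0v+R\tilde B(v\otimes y).
$$

Let $\Delta=\min\{1,c_x-c_x'\}/4$. Let $\mathcal C$ be the set of closed cubes in the grid of side length $\Delta/n$ that meet the ball of radius $2\Gamma$. For $\mathcal Z\subseteq\mathcal C$, a cube $T$ *leads into* $\mathcal Z$ at scale $R$ if

$$
\forall y\in T\ \ \exists v\ \ \forall r:\qquad \|r\|\le c_x'\|y\|+c_u\|v\|\ \Longrightarrow\ f_R(y,v)+r\in\textstyle\bigcup\mathcal Z . \tag{11}
$$

**Algorithm 1: Stabilizability test with slack.**

1. Compute the integer $J$ specified in the proof below. Run lines 2–4 for every $R=2^j$ with $j\in\mathbb Z$, $|j|\le J$.
2. Let $\mathcal Z$ consist of the cubes contained in the ball of radius $1/2$.
3. While some cube in $\mathcal C\setminus\mathcal Z$ leads into $\mathcal Z$, add it to $\mathcal Z$.
4. Reject if some cube meeting the unit ball is not in $\mathcal Z$.
5. Accept if no scale was rejected.

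**Theorem 4.** *Algorithm 1 runs in time $2^{\mathrm{poly}(N)}$. It accepts if some controller tolerates $(c_x,c_u)$ with peak $\Gamma$. Whenever it accepts, a static, possibly discontinuous feedback tolerates $(c_x',c_u)$.*

*Proof.* We use quantifier elimination over the reals [23]. Consider a formula of bit size $B$ with one free variable, $t$ quantified variables, a fixed number of quantifier blocks, and polynomials of fixed degree. An equivalent quantifier-free formula with integer coefficients can be computed in time $B^{\mathrm{poly}(t)}$.

There are $2^{\mathrm{poly}(N)}$ cubes. With two additional universal variables for the norms, (11) is such a formula in the free variable $R$. It has three blocks, $t=O(n+m)$, and $B=2^{\mathrm{poly}(N)}$. The elimination time is therefore $2^{\mathrm{poly}(N)}$, uniformly in $T$ and $\mathcal Z$, and the same bound holds for the bit size of the resulting polynomials.

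By Cauchy's root bound, there is an explicit $J=2^{\mathrm{poly}(N)}$ such that all positive roots of these polynomials lie in $(2^{-J},2^J)$. Every possible test (11) is thus constant for $R\ge2^J$ and for $0<R\le2^{-J}$. Consequently, acceptance means that line 4 is passed for all $j\in\mathbb Z$. Each scale requires $O(|\mathcal C|^2)$ tests, which proves the running time.

Suppose that some scale is rejected, and let $\mathcal Z$ be its final set. Each cube $T\notin\mathcal Z$ contains a point $y_T$ at which (11) fails. By line 2 and $\Delta\le1/4$, we have $\|y_T\|\ge1/4$. Start at $y_T$ for such a cube meeting the unit ball, so that the initial norm is at most $5/4$.

For any input, a residual admissible for $(c_x',c_u)$ leads to a point $y'\notin\bigcup\mathcal Z$. If $\|y'\|>2\Gamma$, the peak bound is violated. Otherwise $y'$ lies in a cube $T'\in\mathcal C\setminus\mathcal Z$. An additional residual of norm at most $\Delta\le(c_x-c_x')\|y_T\|$ moves it to $y_{T'}$. Repeating this either violates the peak bound or prevents convergence. Hence no controller tolerates $(c_x,c_u)$ with peak $\Gamma$.

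Suppose now that the algorithm accepts, and let $\mathcal Z_j$ be the final set at scale $2^j$. For $x\ne0$, let $j(x)$ be the smallest $j$ with $2^{-j}x\in\bigcup\mathcal Z_j$. These unions contain the unit ball and lie in the ball of radius $3\Gamma$. Thus $j(x)$ exists, and

$$
2^{j(x)-1}<\|x\|\le3\Gamma\,2^{j(x)}. \tag{12}
$$

Let $i(x)$ be the first iteration at which $2^{-j(x)}x$ is covered. By (12), this does not happen in line 2. Apply $u=2^{j(x)}v$, with $v$ taken from the test (11) at iteration $i(x)$. At the origin, apply $u=0$.

Each step then reaches the origin or decreases $(j,i)$ lexicographically. Since $i\le|\mathcal C|$, the index $j$ decreases at least once every $|\mathcal C|$ steps. Together with (12), this proves global exponential stability. ∎

**Corollary 5.** *Given the data above, distinguishing the following two cases is EXPTIME-complete, already for $m=16$:*

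1. *a rational controller tolerates $(c_x,c_u)$ with peak $\Gamma$;*
2. *no controller tolerates $(c_x',c_u)$.*

*The same holds if the first case allows arbitrary controllers.*

*Proof.* Theorem 4 gives the upper bound. For hardness, apply Theorem 1 with $c_x=c_u=1/n$, $\Gamma=n$, and $c_x'=\gamma=1/(2n)$. ∎

## V. Consequences for Koopman-based control

A *design procedure* receives a surrogate (1) and constants $(c_x,c_u)$, and reports success or failure. We call it *sound* if it reports success only when some controller makes all trajectories of (1), (2) with $\|x_0\|\le\sqrt n$ converge to the origin. This includes all procedures that certify robust global stability, and regional ones whose guaranteed region contains this ball.

**Corollary 6.** *Fix $a\in\mathbb N$. There is $\delta>0$ such that every sound procedure with running time $O(2^{N^\delta})$ has the following property. For infinitely many systems with 16 inputs, it reports failure at $c_x=c_u=2^{-n^a}$, although a rational controller tolerates $(1/n,1/n)$. Unless PSPACE equals EXPTIME, the same holds for every sound procedure that uses polynomial space.*

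*Proof.* By the time hierarchy theorem [24], some language $\mathcal L$ in EXPTIME is not decidable in time $O(2^{|w|})$. Apply Theorem 1 with $\gamma=2^{-n^a}$. For long words, the instances have size $N\le|w|^b$ with a constant $b$. Set $\delta=1/(2b)$.

A sound procedure reports failure whenever $w\notin\mathcal L$. Suppose that it fails on only finitely many of the systems with $w\in\mathcal L$. Adding a table of these exceptions would decide $\mathcal L$ in time $O(2^{|w|})$, a contradiction. For a polynomial-space procedure, the same argument applied to an EXPTIME-complete language would place that language in PSPACE. ∎

Feasibility of a system of real polynomial equations and inequalities is decidable in polynomial space [25]. The last statement of Corollary 6 therefore covers the SOS condition of [5] at every fixed degree, even if the denominator is optimized jointly with all other variables. It also covers any sound bilinear matrix inequality that can be written down in polynomial time.

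The estimation part of the SafEDMD error bound decreases like $d^{-1/2}$ in the number $d$ of samples [2]. At that rate, reducing the bound from $1/n$ to $2^{-n^a}$ takes exponentially more data. Corollary 6 shows that a fast design may still fail at the smaller bound. This concerns the design step for a given surrogate and is not a sample complexity theorem for learning.

All lower bounds here are worst-case statements over the model class (1). We do not claim that the hard instances arise by lifting a low-dimensional continuous-time plant.

## VI. Conclusion

For discrete-time bilinear systems with 16 inputs, the largest tolerable proportional error is EXPTIME-hard to approximate, even within exponential factors. With a peak bound and a slack in the error constant, robust global stabilization is EXPTIME-complete. A fast design with moderate conservatism must therefore exploit additional structure, such as the geometry of the lifting. The complexity for fewer than 16 inputs, and the upper bound without a prescribed peak, remain open.
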